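# The Fisher Condition Number of Nearly Isometric Networks and a Critical Depth N²/12

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal tanh networks approach dynamical isometry as the pre-activation variance $q$ is lowered. Their largest Fisher eigenvalue has been studied in detail, and it has been suggested that lowering $q$ also improves the condition number $\kappa$. We determine the other end of the spectrum, for the population Fisher information of a network of width $N$ and depth $L$ with Gaussian inputs, when $qL^{3/2}\log^2N\to0$. The condition number diverges as isometry is approached, and it has a sharp transition at depth $L_c=(N+1)(N+6)/12$. For Haar weights on the Stiefel manifold, with $N,L\to\infty$ and $L/L_c\to\gamma<1$, we prove
$$\kappa\sim\frac{3L}{2\,\Phi(\gamma)\,q^2},\qquad \Phi(\gamma)=\sup_{0<y\le1}(1-y^2)\Big(1-\frac\gamma y\Big),$$
and we identify the limiting spectral distribution. For $L>L_c$, $\kappa$ grows at least like $q^{-4}$ for every choice of orthogonal weights. Relaxing the constraint to the oblique manifold, or removing it, leaves the critical depth asymptotically unchanged.

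## 1 Introduction

Very deep networks can be trained quickly when their input-output Jacobian starts close to an isometry [1, 2]. For tanh networks, mean field theory prescribes orthogonal weights and a small pre-activation variance $q$ [2, 3].

Sokół and Park [4] connected this prescription to optimization by bounding the largest eigenvalue of the Fisher information matrix (FIM) in terms of the Jacobian. They also compared unconstrained training with training on the Stiefel and oblique manifolds. To explain why the most isometric networks train worse, they suggested that lowering $q$ raises the smallest Fisher eigenvalue, so that these networks are in a sense too well conditioned. They did not compute that eigenvalue. This leaves a basic question: *what is the condition number of a nearly isometric network, and does keeping the weights orthogonal improve it?*

Other results stop short of this question. Karakida et al. [5] computed the mean, variance and maximum of the spectrum. Pennington and Worah [6] obtained the spectral distribution for one hidden layer. The closest work is that of Hayase and Karakida [7], who showed that under dynamical isometry the nonzero eigenvalues of the FIM *of a single input* concentrate near $Lq$. Lower bounds for the neural tangent kernel [8] concern fewer samples than parameters, where the FIM is singular. Fukumizu [9] characterized nonsingularity of the population FIM for one hidden layer, and Grohs and Trödler [10] extended this to tanh networks of any depth. We know of no earlier asymptotic formula for the smallest eigenvalue of the population FIM of a deep nonlinear network.

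In this paper we give such a formula, with depth allowed to grow like the square of the width. A linear orthogonal network depends only on the product of its weights [11], so a rotation of one layer can be undone by the next. With tanh, a residue of relative size $q$ remains. The residues of all layers lie in one common space, the harmonic quartics, which has room for $L_c$ layers. We prove that random layers stay uniformly linearly independent until this space is almost full. This requires a Bai–Yin type theorem [12, 13] for matrices whose columns are dependent within blocks of size about $N^2/2$. The general algebraic criterion of Blomenhofer and Casarotti [14] gives independence of $D/r-r$ generic translates of an $r$-dimensional subspace in an irreducible module of dimension $D$. In our case that number is negative.

## 2 Background

### 2.1 The network and its Fisher information

We consider $L$ hidden layers and a linear output layer, all of width $N\ge3$ and without biases:
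$$h^l=W^lx^{l-1},\qquad x^l=\tanh h^l,\qquad W^l=\sigma O_l,\qquad O_l\in O(N).$$
The input is $x^0=\sqrt q\,g$ with $g\sim\mathcal N(0,I)$. The output $h^{L+1}$ is the mean of a Gaussian with identity covariance.

**Definition.** The FIM is the quadratic form $G=\mathbb E_g|\dot h^{L+1}|^2$, where the dot is the derivative along a perturbation $(\dot W^1,\dots,\dot W^{L+1})$. Eigenvalues are taken in the Frobenius metric, and $\kappa=\lambda_{\max}/\lambda_{\min}$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathrm{tr}$ for the normalized trace. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-a})$ for every $a$.

### 2.2 Critical initializations and manifold constraints

**Assumption 1.** $|\sigma-1|\le2q$ and $\varepsilon:=qL^{3/2}\log^2N\le1/4$.

This holds throughout. It includes the critical gain $\sigma=1$. For small $q$ it also includes the gain that makes $q$ a fixed point of the variance recursion.

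As in [4], we compare three nested spaces of perturbations, with $\sigma$ held fixed.

- **Stiefel:** each $W^{l\top}\dot W^l$ is skew-symmetric.
- **Oblique:** each $W^{l\top}\dot W^l$ has zero diagonal.
- **Euclidean:** no constraint.

The Stiefel space has dimension $r=N(N-1)/2$ per layer. The space $\mathcal H_4$ of symmetric traceless 4-tensors, or harmonic quartics, is irreducible under $O(N)$. Its dimension is
$$\binom{N+3}4-\binom{N+1}2=L_c\,r,\qquad L_c=\frac{(N+1)(N+6)}{12}.$$

## 3 Theoretical results: Relating the Fisher spectrum to harmonic quartics

Let $U_l=O_l\cdots O_1$ and $U_0=I$. Write
$$\dot W^l=\sigma U_lA_lU_{l-1}^\top,\qquad B_l=A_1+\dots+A_l,\qquad \mathbf B=(B_1,\dots,B_L).$$
The perturbation has norm $\sigma|A|$, and it is a Stiefel perturbation exactly when all $B_l$ are skew. If $B_{L+1}=0$, then $|A|^2$ equals the Dirichlet form
$$\Delta(\mathbf B)=|B_1|^2+\sum_{l=2}^L|B_l-B_{l-1}|^2+|B_L|^2,$$
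whose eigenvalues are $4\sin^2\frac{\pi j}{2L+2}$ for $1\le j\le L$.

For an orthogonal matrix $U$ with rows $u_i$, put $\beta_{ij}=u_i^\top Bu_j$. With juxtaposition denoting tensor products, define
$$V_UB=\frac12\sum_{i,j}\beta_{ij}\,(u_ju_ju_j-u_iu_iu_j-u_iu_ju_i-u_ju_iu_i)\,u_i,\qquad V\mathbf B=\sum_{l=1}^LV_{U_l}B_l .$$

**Lemma 1.** *$V_U$ is an isometry, and it maps skew matrices into $\mathcal H_4$.*

*Proof.* Different pairs $(i,j)$ involve disjoint sets of basis tensors, and each contributes $\beta_{ij}^2$ to the squared norm. For skew $B$, the tensor $2V_UB$ is the derivative of $\sum_iu_i^{\otimes4}$ along the rotation $e^{tB}$. It is therefore symmetric. It is traceless because the contraction $\sum_iu_iu_i=I$ is constant. ∎

**Lemma 2.** *Let $\Gamma\mathbf B=-2\sum_lU_l^\top\mathrm{diag}(U_lB_lU_l^\top)U_l$ and*
$$Q(A)=|B_{L+1}+q\,\Gamma\mathbf B|^2+\tfrac83q^2|V\mathbf B|^2 .$$
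*There is an absolute constant $C$ such that, for all orthogonal weights and all $A$,*
$$\Big|\sqrt{G(A)/q}-\sqrt{Q(A)}\Big|\le C\varepsilon\big(L^{-1/2}|B_{L+1}|+q|\mathbf B|\big).$$

*Proof.* See Appendix A.1. ∎

Note that $\|V\|\le\sqrt L$, that $\|\Gamma\|\le2\sqrt L$, and that $\Gamma$ vanishes on skew sequences. Our first theorem needs no randomness, so it also holds along any Stiefel training trajectory with fixed gain.

**Theorem 1 (Arbitrary orthogonal weights).** *In each of the three geometries,*
$$\lambda_{\max}=(1+O(\varepsilon))(L+1)q,\qquad\lambda_{\min}\le(1+O(\varepsilon))\tfrac43q^3 .$$
*If $L>L_c$, then $\lambda_{\min}\le Cq^5L^5\log^4N$.*

*Proof.* We have $|\mathbf B|\le L|A|$, and all nonzero singular values of $A\mapsto B_{L+1}$ equal $\sqrt{L+1}$, on both the Stiefel and the Euclidean space. Lemma 2 gives
$$\sqrt{G(A)/q}=|B_{L+1}|+O(\varepsilon)|A|,\tag{1}$$
which proves the first claim. For the second, take $B_1$ skew and all other $B_l=0$, so that $|A|^2=2|B_1|^2$. If $L>L_c$, then $V$ annihilates a nonzero skew sequence by Lemma 1. Taking $B_{L+1}=0$ gives $Q=0$, hence $G\le C\varepsilon^2q^3L^2|A|^2$. ∎

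Lower bounds require control of the angles between the ranges of the $V_{U_l}$. From now on the $O_l$ are independent and Haar distributed, and hence so are the $U_l$.

**Lemma 3.** *Let $P$ be a deterministic matrix with $\|P\|\le1$ and $O(N^2)$ columns, each a traceless 4-tensor. For Haar $U$, we have $\|P^\top V_U\|\le N^{-1/5}$ w.o.p., uniformly in $P$.*

*Proof.* See Appendix A.2. ∎

This weak estimate, together with symmetry, determines both spectral edges. Let $\mathrm{MP}_\gamma$ be the Marchenko–Pastur law of mean one and ratio $\gamma$, and let $\boxtimes$ denote free multiplicative convolution.

**Proposition 1.** *Let $\mathcal H$ be an irreducible orthogonal representation of $O(N)$ of dimension $D\asymp N^4$. Let $X_1,\dots,X_k$ be independent copies of a random map $X:\mathbb R^n\to\mathcal H$, with $n\asymp N^2$ and $kn/D\to\gamma\in(0,\infty)$. Let $T$ be a deterministic positive definite matrix whose spectral distribution $H$ does not depend on $N$. Assume:*

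*(a) $\|X\|\le C$, the law of $XX^\top$ is $O(N)$-invariant, and $\mathbb E\,Xf(T)X^\top=D^{-1}\mathrm{Tr}(Tf(T))\,I$ for every function $f$;*

*(b) $\|X^\top X-T\|\le CN^{-1/5}$ w.o.p.;*

*(c) $\|P^\top X\|\le CN^{-1/5}$ w.o.p., uniformly over deterministic contractions $P:\mathbb R^n\to\mathcal H$.*

*Then, in probability, the spectral distribution of $K=(X_i^\top X_j)_{i,j\le k}$ converges to $\nu=\mathrm{MP}_\gamma\boxtimes H$, and its extreme eigenvalues converge to the endpoints of $\operatorname{supp}\nu$.*

*Proof.* See Appendix A.3. ∎

**Lemma 4.** *Let $N\to\infty$ and $L/L_c\to\gamma<\infty$. The following hold in probability.*

*(i) If $\gamma=0$, then $|V\mathbf B|=(1+o(1))|\mathbf B|$ uniformly over skew sequences, and $|V\mathbf B|\ge(1-o(1))|\mathbf B|$ uniformly over all sequences.*

*(ii) If $\gamma<1$, then $|V\mathbf B|\ge c_\gamma|\mathbf B|$ for all sequences, with $c_\gamma>0$.*

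*(iii) If $\gamma>0$, the eigenvalues of $|V\mathbf B|^2$ relative to $\Delta(\mathbf B)$ on skew sequences have limiting distribution $\mathrm{MP}_\gamma\boxtimes\mathrm{Law}\big(1/(4\sin^2\varphi)\big)$, with $\varphi$ uniform on $(0,\pi/2)$. The smallest converges to $\Phi(\gamma)/4$.*

*Proof.* See Appendix A.4. ∎

**Theorem 2 (Haar weights).** *Let $N\to\infty$, $\varepsilon\to0$ and $L/L_c\to\gamma<\infty$. The following hold in probability.*

*(i) If $\gamma=0$, the eigenvalues of the Stiefel FIM are, uniformly up to factors $1+o(1)$,*
$$(L+1)q\qquad\text{and}\qquad\frac{2q^3}{3\sin^2\frac{\pi j}{2L+2}},\quad j=1,\dots,L,$$
*each repeated $r$ times.*

*(ii) If $\gamma>0$, the spectral distribution of the Stiefel FIM divided by $q^3$ converges to $\mathrm{MP}_\gamma\boxtimes\mathrm{Law}\big(2/(3\sin^2\varphi)\big)$, and*
$$\lambda_{\min}/q^3\to\tfrac23\,\Phi(\gamma).$$

*(iii) If $\gamma<1$, the oblique and Euclidean condition numbers lie between $\kappa_{\rm Stiefel}$ and $C_\gamma\kappa_{\rm Stiefel}$. If $\gamma=0$, they equal $(1+o(1))\kappa_{\rm Stiefel}$.*

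*Proof.* See Appendix A.5. ∎

Together with Theorem 1, this gives the formula for $\kappa$ in the abstract. The depth factor satisfies $\Phi(0)=1$, $\Phi(\gamma)\sim(1-\gamma)^2/2$ as $\gamma\uparrow1$, and $\Phi(\gamma)=0$ for $\gamma\ge1$. For a fixed network, the transition is a jump in an exponent.

**Corollary.** *Fix $\delta>0$, $N\ge N_0(\delta)$ and $L$, and let $q\to0$. In all three geometries, $\kappa\asymp q^{-2}$ almost surely if $L\le(1-\delta)L_c$, and $\kappa\gtrsim q^{-4}$ if $L>L_c$.*

## 4 Discussion

The top $r$ Stiefel eigenvalues are close to $Lq$, the scale that Hayase and Karakida [7] found for a single input. The remaining $Lr$ eigenvalues come from the nonlinearity alone and vanish with it. For the population FIM in our regime, lowering $q$ therefore has the opposite effect on conditioning to the one suggested in [4].

The trade-off can be expressed through the Jacobian. The mean field formula of [3] gives a variance $v\approx8Lq^2$ for its squared singular values. In these terms our result reads $\kappa\,v\approx12L^2/\Phi(\gamma)$.

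Orthogonality constraints do not remove this cost. At depth $o(N^2)$ they have no leading-order effect on $\kappa$. For the Euclidean network, counting $N^2$ parameters per layer against about $N^4/6$ cubic vector fields would suggest a critical depth of $N^2/6$. The true value is half of that, because the skew directions are confined to $\mathcal H_4$.

We have assumed Gaussian inputs, a regression output and no biases. The condition $\varepsilon\to0$ is stronger than the condition $Lq^2\to0$ for dynamical isometry, and it does not cover the experiments of [4]. Beyond $L_c$ we prove only an upper bound on $\lambda_{\min}$. For $0<\gamma<1$ we do not determine the exact oblique and Euclidean constants.

## Appendix

### A.1 Proof of Lemma 2

We use Pisier's inequality [15]: for an odd smooth vector-valued map $\Psi$ and $p\ge2$,
$$\|\Psi(g)\|_p\le2\sqrt p\,\big\||\nabla\Psi(g)|\big\|_p.\tag{2}$$

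**An exact recursion.** Put $z_l=U_l^\top h^l/\sqrt q$ and $F_l(z)=U_l^\top\tanh(\sqrt q\,U_lz)/\sqrt q$. Then $z_1=\sigma g$, $z_{l+1}=\sigma F_l(z_l)$, and
$$\dot z_{l+1}=\sigma F_l'\dot z_l+A_{l+1}z_{l+1},$$
where $F_l'$ is the Jacobian at $z_l$. Thus $e_l=\dot z_l-B_lz_l$ satisfies $e_1=0$ and
$$e_{l+1}=\sigma F_l'e_l+\sigma c_l,\qquad c_l=F_l'B_lz_l-B_lF_l(z_l).\tag{3}$$

**Jacobians.** Take $p=\max(16,\log N)$. Each $z_l$ is an odd $C$-Lipschitz function of $g$. Applying (2) to each coordinate shows that
$$\Lambda_l=1+\max_i|(U_lz_l)_i|+\max_i|(U_lg)_i|$$
satisfies $\|\Lambda_l\|_{4p}\le C\sqrt{\log N}$. Also $\|F_l'\|\le1$ and $\|F_l'-I\|\le q\Lambda_l^2$. Let $J$ be $\sigma$ times a product of consecutive factors $\sigma F_m'$. Telescoping gives
$$\|J\|\le C,\qquad\big\|\,\|J-I\|\,\big\|_p\le CqL\log N.\tag{4}$$
In particular this applies to $J=\nabla z_l$.

**One layer.** Fix $l$, and write $y=U_lz_l$, $w=U_lg$, $\beta=U_lB_lU_l^\top$ and $\varepsilon_1=\varepsilon/\sqrt L$. Define $\varrho$ by $\tanh(\sqrt q\,t)/\sqrt q=t-q\varrho(t)$, so that $|\varrho'(t)-t^2|\le qt^4$. With products and powers taken coordinatewise,
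$$U_lc_l/q=\beta\varrho(y)-\varrho'(y)\circ\beta y .$$
We compare $c_l/q$ with the polynomial $\xi_l$ defined by
$$U_l\xi_l=\beta w^3/3-w^2\circ\beta w .$$

By (2) and (4),
$$\|\max_i|y_i-w_i|\|_p\le CqL\log^{3/2}N,\qquad\|\beta(y-w)\|_8\le CqL\log N\,|\beta|,\qquad\|\beta y\|_8\le C|\beta|.$$
Hence $\|\max_i|\varrho'(y_i)-w_i^2|\|_8\le C\varepsilon_1$. The odd map $\varrho(y)-w^3/3$ has Jacobian
$$\mathrm{diag}(\varrho'(y)-w^2)\nabla y+\mathrm{diag}(w^2)\nabla(y-w),$$
whose operator norm is $O(\varepsilon_1)$ in $L^8$. By (2), $\|\beta(\varrho(y)-w^3/3)\|_8\le C\varepsilon_1|\beta|$. Hölder's inequality now gives
$$\|c_l/q-\xi_l\|_4\le C\varepsilon_1|B_l|.$$
In the same way, $\|\xi_l\|_4\le C\log N\,|B_l|$.

Solve (3), apply (4), and use $\sum_l|B_l|\le\sqrt L|\mathbf B|$. Bound $B_{L+1}(z_{L+1}-g)$ by (2) and (4). The result is
$$\Big\|\dot z_{L+1}-B_{L+1}g-q\sum_l\xi_l\Big\|_2\le C\varepsilon\big(L^{-1/2}|B_{L+1}|+q|\mathbf B|\big).$$

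**Hermite expansion.** In terms of Wick products,
$$w_j^3/3-w_i^2w_j=\;:\!w_j^3/3-w_i^2w_j\!:\;-\,2\delta_{ij}w_i .$$
So the linear part of $\sum_l\xi_l$ is $(\Gamma\mathbf B)g$. Its cubic part has coefficient tensor $\frac23V\mathbf B$, symmetric in the first three slots, and therefore has squared $L^2$ norm $3!\cdot\frac49|V\mathbf B|^2$. Thus $\|B_{L+1}g+q\sum_l\xi_l\|_2^2=Q(A)$. Since $G=q\|\dot z_{L+1}\|_2^2$, the lemma follows. ∎

### A.2 Proof of Lemma 3

We use the following consequence of the noncommutative Burkholder inequality [16]. For $O(N^2)$ symmetric matrix martingale differences $d_j$ of size $O(N^2)$, and $p\ge2$,
$$\Big\|\,\big\|\textstyle\sum_jd_j\big\|\,\Big\|_p\le C_pN^{4/p}\Big(\Big\|\,\big\|\sum_j\mathbb E_{j-1}d_j^2\big\|\,\Big\|_{p/2}^{1/2}+\max_j\big\|\,\|d_j\|\,\big\|_p\Big).\tag{5}$$

Up to a permutation of slots, each of the four terms of $V_UB$ has the form $\sum_iu_i^{\otimes3}\otimes v_i$ with $\sum_i|v_i|^2=|B|^2/4$. Permuting slots preserves tracelessness. It therefore suffices to show that $\|\sum_iY_i\|\le N^{-0.45}$ w.o.p., where
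$$Y_i=P^\top\big(u_i^{\otimes3}(u_i^{\otimes3})^\top\otimes I\big)P\succeq0 .$$

Let $u$ be uniform on the unit sphere of a $d$-dimensional subspace. For a 3-tensor $t$, let $s$ be the symmetrization of its restriction to that subspace, and let $s^\flat$ be the contraction of $s$. Then
$$\mathbb E\langle t,u^{\otimes3}\rangle^2=\frac{6|s|^2+9|s^\flat|^2}{d(d+2)(d+4)},\qquad|s^\flat|^2\le d\,|s|^2.\tag{6}$$

Split the rows of $U$ into two halves and treat each separately, revealing its rows in order. Each row is conditionally uniform in a subspace with $d\ge N/2$. By (6), $\mathbb E_{i-1}Y_i\preceq CN^{-2}I$.

Unconditionally, $d=N$ and $s^\flat=0$, so $\mathbb E\,\mathrm{Tr}\,Y_i\le6|P|^2/N^3\le C/N$. Since $\mathrm{Tr}\,Y_i$ is a nonnegative homogeneous polynomial of degree six in $u_i$, hypercontractivity gives $\|\mathrm{Tr}\,Y_i\|_p\le C_p/N$. For $d_i=Y_i-\mathbb E_{i-1}Y_i$, the right side of (5) is then at most $C_pN^{4/p-1/2}$. Markov's inequality with large $p$ completes the proof. ∎

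### A.3 Proof of Proposition 1

**Step 1: concentration in operator norm.** Let $S=\sum_{j<k}X_jX_j^\top$ and $S_j=S-X_jX_j^\top$. For a fixed contraction $P$, set $Z(\tau)=P^\top e^{i\tau S}P$. By invariance and Schur's lemma, $\mathbb EZ(\tau)=(\mathbb E\,\mathrm{tr}\,e^{i\tau S})P^\top P$.

Two applications of Duhamel's formula give
$$\Theta_j:=P^\top(e^{i\tau S}-e^{i\tau S_j})P=\int Y(s)\,M\,Y(s')^\top d\mu,\qquad Y(s)=P^\top e^{isS_j}X_j .$$
Here $\mu$ is a deterministic positive measure of mass at most $1+\tau^2$. Up to a phase, $M$ is either $I$ or of the form $X_j^\top e^{is''S}X_j$, so $\|M\|\le C$.

Condition on all blocks except $X_j$. Then $\|Y\|\le C$ always, $\|Y\|\le CN^{-1/5}$ w.o.p. by (c), and $\mathbb EYY^*\preceq CN^{-2}I$ by (a). By Cauchy–Schwarz, the conditional expectation satisfies
$$\mathbb E\,\Theta_j\Theta_j^*\preceq C(1+\tau^2)\int\mathbb E\big[\|Y(s')\|^2Y(s)Y(s)^*\big]d\mu\preceq C(1+\tau^2)^2N^{-12/5}I .$$
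Since $\Theta_j$ is complex symmetric, the same bound holds for the squares of its real and imaginary parts. Also $\|\,\|\Theta_j\|\,\|_p\le C_p(1+\tau^2)N^{-2/5}$.

The martingale differences of $Z$ are $(\mathbb E_j-\mathbb E_{j-1})\Theta_j$. By (5), $\|Z-\mathbb EZ\|$ has $L^p$ norm at most $C_p(1+\tau^2)N^{4/p-1/5}$. Minkowski's and Markov's inequalities then give
$$\int\|Z-\mathbb EZ\|^2(1+\tau^2)^{-3}d\tau\le N^{-0.38}\quad\text{w.o.p.}$$

Now write $X=X_k$, which is independent of $S$, and take $P=X/C$. By Fourier inversion, Cauchy–Schwarz and (b), w.o.p.
$$\big\|X^\top f(S)X-(\mathbb E\,\mathrm{tr}f(S))\,T\big\|\le N^{-1/6}\big(|c|+\|f-c\|_{H^3[0,\infty)}\big),\tag{7}$$
simultaneously for all functions $f$ and constants $c$. Here $H^3$ is the Sobolev space.

**Step 2: the spectral distribution.** For $\operatorname{Im}z>0$, the last diagonal block of $(K-z)^{-1}$ is
$$\big(X^\top z(z-S)^{-1}X-z\big)^{-1},$$
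and it has norm at most $1/\operatorname{Im}z$. By (7), it equals $(\omega_NT-z)^{-1}+o(1)$ w.o.p., where $\omega_N=\mathbb E\,\mathrm{tr}\,z(z-S)^{-1}$. By symmetry the same holds for every diagonal block.

For an atom $t$ of $H$, average the expected spectral measure of $K$ over an orthonormal basis of the $t$-eigenspace of $I_k\otimes T$. These measures have bounded means, so along a subsequence they converge to probability measures $\nu_t$. Put $\nu=\int\nu_t\,dH(t)$. Deleting one block does not affect this limit, and hence
$$m_t(z):=\int\frac{d\nu_t(s)}{s-z}=\frac1{\omega(z)t-z},\qquad\omega(z)=1-\gamma\int\frac{s\,d\nu(s)}{s-z}=1-\gamma-\gamma z\int m_t\,dH.\tag{8}$$
Integrated against $H$, this is the Marchenko–Pastur equation, which characterizes $\mathrm{MP}_\gamma\boxtimes H$ [17]. This proves convergence of the spectral distribution.

Let $s_-$ and $s_+$ be the endpoints of $\operatorname{supp}\nu$. It remains to exclude outliers.

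**Step 3: a contraction factor.** Every $\nu_t$ is supported in $[s_-,s_+]$, so (8) extends to real points outside this interval. For such a point $\lambda>0$, put
$$\theta(\lambda)=\gamma\lambda\int t\,m_t(\lambda)^2\,dH(t).$$
Differentiate (8), using $m_t'=m_t^2(1-\omega't)$ and $m_t+\lambda m_t^2=\omega tm_t^2$. This gives
$$(1-\theta)\,\omega'=-\omega\theta/\lambda .$$
The integral formula for $\omega$ shows that $\omega'<0$. Also $\omega>0$: below $s_-$ we have $\omega t=\lambda+1/m_t>0$, and above $s_+$ we have $\omega>1$. Therefore $\theta(\lambda)<1$.

**Step 4: the lower edge.** We may assume $s_->0$. Fix $0<a_\infty<a_0<s_-$ and $\vartheta\in(\theta(a_0),1)$. Let
$$a_j=a_\infty+\frac{a_0-a_\infty}{j+1},\qquad\mathcal N_j=\mathbb E\,\#\{\text{eigenvalues of }K\text{ at most }a_j\}.$$
Step 2 gives $\mathcal N_0=o(D)$. We prove by induction that, for large $N$,
$$\mathcal N_{j+1}\le\vartheta\,\mathcal N_j+1/N\qquad(j\le\log^2N).\tag{9}$$
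This implies that the expected number of eigenvalues below $a_\infty$ tends to zero, as required.

Write
$$K=\begin{pmatrix}K'&Y\\Y^\top&X^\top X\end{pmatrix},\qquad Y=[X_1,\dots,X_{k-1}]^\top X.$$
Take a smooth cutoff $0\le\chi\le1$ that equals one below $(a_j+a_{j+1})/2$ and zero above $a_j$. For $0\le\lambda\le a_{j+1}$, set
$$\psi_\lambda(s)=1-(1-\chi(s))\frac s{s-\lambda}.$$
Its norm in (7) is at most a fixed power of $\log N$.

The matrices $S$ and $K'$ have the same nonzero eigenvalues. By interlacing, $K'$ has on average at most $\mathcal N_i$ eigenvalues in $(a_{i+1},a_i]$. For $i\le j$ we have $|1-\psi_\lambda|\le C(i+2)^2$ on that interval. Eigenvalues above $a_0$ are handled by Step 2. Hence
$$\mathbb E\,\mathrm{tr}\,\psi_\lambda(S)=\omega(\lambda)+o(1)+O\Big(D^{-1}\sum_{i\le j}(i+2)^2\mathcal N_i\Big).$$
The induction hypothesis gives $\mathcal N_i\le\vartheta^i\mathcal N_0+C/N$. So the whole error is $o(1)$, uniformly in $j$ and $\lambda$.

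Let $(y,x)$ be an eigenvector of $K$ with eigenvalue $\lambda\le a_{j+1}$. The first block row determines $(1-\chi(K'))y$ in terms of $x$. Substituting into the second gives
$$\big(X^\top\psi_\lambda(S)X-\lambda\big)x=-Y^\top\chi(K')y .$$
On the event (7), the matrix on the left is $\omega(\lambda)T-\lambda+o(1)$. Let $R=(\omega(a_0)T-a_0)^{-1}$. Since $0<m_t(\lambda)\le m_t(a_0)$,
$$|x|^2\le(1+o(1))\,|RY^\top\chi(K')y|^2.\tag{10}$$

Sum (10) over an orthonormal basis of these eigenvectors, using $\sum yy^\top\preceq I$. By exchangeability of the blocks, $\mathcal N_{j+1}=k\,\mathbb E\sum|x|^2$. The complement of the event (7) contributes at most $1/N$ to this. Finally, by (a),
$$k\,\mathbb E|RY^\top\chi(K')|^2=\frac kD\,\mathrm{Tr}(TR^2)\;\mathbb E\,\mathrm{Tr}\big(K'\chi(K')^2\big)\le(\theta(a_0)+o(1))\,\mathcal N_j .$$
This proves (9).

**Step 5: the upper edge.** Take $s_+<a_0<a_\infty$, define $a_j$ by the same formula, and reflect the cutoff. Let $\mathcal N_j$ now be the expected *sum* of the eigenvalues of $K$ that are at least $a_j$. Then $\mathcal N_0=o(D)$, because $\mathbb E\,\mathrm{tr}K\to\int t\,dH=\int s\,d\nu$.

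The estimates on $\psi_\lambda$ hold uniformly for $\lambda\ge a_{j+1}$, with $c=1$ in (7). Since $\lambda m_t(\lambda)^2$ decreases above $s_+$, inequality (10) becomes
$$\lambda|x|^2\le(1+o(1))\,a_0\,|RY^\top\chi(K')y|^2 .$$
Interlacing gives $\mathbb E\,\mathrm{Tr}(K'\chi(K')^2)\le\mathcal N_j$, and (9) follows as before. ∎

### A.4 Proof of Lemma 4

**Part (iii).** Restrict $V_U$ to skew matrices. Schur's lemma gives $\mathbb EV_UV_U^\top=L_c^{-1}I$ on $\mathcal H_4$. Also $\mathbb EV_U=0$, because its range is a proper invariant subspace of $\mathcal H_4$.

Fix $b\ge2$ and divide the layers into consecutive groups of $b$. Pad the last group with independent frames, and pad $\mathbf B$ with zeros. Let $\Delta_b$ be the tridiagonal matrix with diagonal $(3,2,\dots,2,3)$ and off-diagonal entries $-1$. Its eigenvalues are $4\sin^2\frac{\pi j}{2b}$ for $1\le j\le b$.

The inequality $|B-B'|^2\le2|B|^2+2|B'|^2$ shows that $\Delta\le\bigoplus\Delta_b$. The two forms agree on sequences that vanish at the ends of every group. That subspace has relative codimension at most $2/b+o(1)$.

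Apply Proposition 1 with
$$T=\Delta_b^{-1}\otimes I_r,\qquad X=[V_{U_1},\dots,V_{U_b}]\,T^{1/2}.$$
Condition (a) follows from equivariance and the two expectations above. Conditions (b) and (c) follow from Lemmas 1 and 3. Let $H_b$ be the spectral distribution of $T$. As $b\to\infty$ it converges to $H_\infty=\mathrm{Law}(1/(4\sin^2\varphi))$. Interlacing and weak continuity of $\boxtimes$ give the asserted distribution.

For the edge we use the criterion of [18]. A point $x>0$ lies outside the support of $\mathrm{MP}_\gamma\boxtimes H$ exactly when $x=\zeta_H(\alpha)$ and $\zeta_H'(\alpha)>0$ for some nonzero real $\alpha\notin\operatorname{supp}H$, where
$$\zeta_H(\alpha)=\alpha\Big(1-\gamma\int\frac{t\,dH(t)}{t-\alpha}\Big).$$
The support of $H_\infty$ is $[1/4,\infty)$. With $y=\sqrt{1-4\alpha}$,
$$\zeta_{H_\infty}(\alpha)=\tfrac14(1-y^2)(1-\gamma/y).$$
So the left edge is $\Phi(\gamma)/4$ for $\gamma\le1$. For $\gamma>1$ there is an atom at zero, and the same formula holds. The limiting distribution thus gives the upper bound on the smallest eigenvalue.

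For $\gamma<1$, the inequality $\Delta\le\bigoplus\Delta_b$ and Proposition 1 bound that eigenvalue below by the left edge of $\mathrm{MP}_\gamma\boxtimes H_b$, up to $o(1)$. The function $\zeta_{H_b}$ is concave on $(0,1/4)$ and vanishes at zero. This edge is therefore at least $\zeta_{H_b}(\alpha)$ for each $\alpha\in(0,1/4)$. Let $b\to\infty$ and optimize over $\alpha$.

**Parts (i) and (ii).** In the frame $U_l$, split $B_l=B_l'+B_l''$ orthogonally. Here $B_l'$ is skew plus diagonal, and $B_l''$ is symmetric with zero diagonal. From the definition, $V_UB'$ is a symmetric tensor. The symmetrization of $V_UB''$ is orthogonal to it and has squared norm $|B''|^2/4$.

Every contraction of $V_UB$ has norm $O(|B|)$. The map $\mathsf c$ that collects the six contractions of a 4-tensor has nonzero singular values at least $c\sqrt N$. Indeed, $\mathsf{cc}^*=NI+O(1)$ on tuples of trace-free matrices. The rest of the range of $\mathsf c^*$ is spanned by the three nearly orthogonal arrangements of $I\otimes I$, where the bound is immediate. So $V_UB$ lies within $O(N^{-1/2})|B|$ of its traceless part.

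The traceless tensors symmetric in their first three slots form a sum $\mathcal H_4\oplus\mathcal H_{31}$ of two irreducible spaces, with $\dim\mathcal H_{31}\sim N^4/8$ [19]. Let $\pi_4$ and $\pi_{31}$ be the projections onto them. We have shown that $\pi_{31}V_UB'=0$ and
$$|\pi_4V_UB|^2=(1+o(1))\big(|B'|^2+\tfrac14|B''|^2\big),\qquad|\pi_{31}V_UB|^2=(1+o(1))\tfrac34|B''|^2.\tag{11}$$

Consider $\pi_4V_U$ on all matrices, $\pi_4V_U$ on the matrices $B'$, and $\pi_{31}V_U$ on the matrices $B''$. In the coordinates $\beta$, each is a Haar rotation of a deterministic map. By (11) each can be normalized on the right to an exact isometry. Schur's lemma and Lemma 3 then verify the hypotheses of Proposition 1 with $T=I$. The three ratios are $2\gamma$, $\gamma$ and $\gamma/3$.

The edges of $\mathrm{MP}_\gamma$ are $(1\pm\sqrt\gamma)^2$ for $\gamma<1$. So for $0<\gamma<1$,
$$|\pi_{31}V\mathbf B|\ge c|\mathbf B''|,\qquad|\pi_4V\mathbf B|\ge c_\gamma|\mathbf B'|-C|\mathbf B''|.$$
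Together these prove (ii) for $\gamma>0$.

If $\gamma=0$, add independent layers to reach an arbitrarily small positive ratio. The edges are then arbitrarily close to one, so (11) holds for $V\mathbf B$ as well. Adding the two relations gives the lower bound in (i), and hence (ii). For skew sequences $V\mathbf B=\pi_4V\mathbf B$, which gives the equality. ∎

### A.5 Proofs of Theorem 2 and the Corollary

**Lower bounds.** Suppose $|V\mathbf B|\ge c|\mathbf B|$. Then $q|\mathbf B|\le C\sqrt Q$ and $|B_{L+1}|\le C\sqrt{LQ}$. Lemma 2 therefore gives
$$G=(1+O(\varepsilon))\,qQ.\tag{12}$$
Suppose also that $|V\mathbf B|^2\ge\mu\Delta(\mathbf B)$ on the space considered. Then
$$|A|\le\Delta(\mathbf B)^{1/2}+|B_{L+1}|\le\Big(\frac1q\sqrt{\frac3{8\mu}}+C\sqrt L\Big)\sqrt Q .$$
Since $q\sqrt L\to0$, we obtain
$$\lambda_{\min}\ge(1-o(1))\tfrac83\,\mu\,q^3.\tag{13}$$

**Part (ii).** Fix $\delta>0$. Restrict to $B_{L+1}=0$ and to the spectral subspace where $\Delta\ge\delta$. The relative codimension is $O(\sqrt\delta+1/L)$. On this subspace $|A|^2=\Delta(\mathbf B)$, and Lemma 2 gives
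$$\Big|\sqrt{G/q^3}-\sqrt{8/3}\,|V\mathbf B|\Big|\le C\varepsilon\delta^{-1/2}|A| .$$
Interlacing and Lemma 4(iii), followed by $\delta\to0$, give the limiting distribution. This also gives the upper bound on $\lambda_{\min}$. The lower bound is trivial for $\gamma\ge1$. For $\gamma<1$ it follows from (13) and Lemma 4(ii)–(iii).

**Part (i).** The top $r$ eigenvalues are given by (1). By (12) and Lemma 4(i), we may replace $G/q$ by $|B_{L+1}|^2+\frac83q^2|\mathbf B|^2$. The reciprocal square roots of the eigenvalues of this form are the singular values of the map
$$\big(B_{L+1},\ \sqrt{8/3}\,q\,\mathbf B\big)\longmapsto A .$$
Setting the first argument to zero changes them by at most one. The nonzero ones then become $\sqrt{3/2}\,q^{-1}\sin\frac{\pi j}{2L+2}$, each with multiplicity $r$. All of these are at least $c/(qL)\to\infty$, so the relative change is $o(1)$.

**Part (iii).** The three spaces are nested, so their condition numbers are ordered. Their largest eigenvalues agree asymptotically by Theorem 1. Apply (13) on the Euclidean space. For $\gamma<1$, Lemma 4(ii) allows $\mu=c_\gamma^2/4$. For $\gamma=0$, Lemma 4(i) allows $\mu=(1-o(1))/\|\Delta\|$, which matches the Stiefel value in part (i). ∎

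**The Corollary.** For large $N$ and $L\le(1-\delta)L_c$, Lemma 4(ii) shows that $V$ is injective with positive probability. The function $\det V^\top V$ is polynomial in the $U_l$ and is unchanged by sign changes of their rows. Since $SO(N)^L$ is connected, it is nonzero almost surely. For such weights, (12) and (13) hold as $q\to0$, with constants depending on the weights. Theorem 1 supplies the matching upper bound on $\lambda_{\min}$, the value of $\lambda_{\max}$, and the case $L>L_c$. ∎
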